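# How Often Should We Check an Intervention?

Claude

*Autonomous unpublished manuscript*

## Abstract

The best prediction rule can change while all predictions look the same. Only labels reveal such a change, and each label has a price $c$. We give one randomized controller that decides which candidate to deploy, which inputs to label, and how often to check. Its only parameters are the horizon and the price. The guarantee covers every stream that is fixed in advance, provided that queried labels follow the deployment law. Cut the stream into segments in any way and assign a candidate to each. Against these candidates, expected lost accuracy plus label spending is at most a polylogarithmic factor times the sum of local segment costs. A long stationary segment of $n$ batches with a clear winner costs order $\sqrt{cnH}$, where $H$ is a ratio of paired variance to accuracy gap under the best query allocation. An arbitrary segment costs at most $c^{1/3}n^{2/3}$. Each segment pays its own rate, even when clear, nearly tied and adversarial segments alternate. We prove a local minimax lower bound that matches up to logarithms for piecewise stationary streams with long segments, small gaps and class probabilities bounded away from zero. No deterministic controller has our guarantee, and no controller has it on streams that react to its queries.

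## 1 Introduction

A deployed classifier often has several prediction rules available. It may keep its normalization statistics, recompute them, or average several views of an image. We call each rule a *candidate*. A few labels can show which candidate is best now, but they cannot show how long that answer will last.

Zhang, Wen, Li and Chen (2026) make this difficulty concrete. Their controller, PORTAL, compares all candidates on shared labels and stops when more labels cannot alter its choice. In one experiment the label law reverses while the predictions stay fixed. PORTAL requests nothing further, and its late accuracy drops from 72.21% to 22.54%. Periodic checks with tuned settings repair much of the loss. Their theory describes a single decision, so it leaves the rate of these checks open.

The right rate depends on quantities that the controller cannot see. Frequent changes call for frequent checks, and close rivals call for long ones. Rivals that share most of their predictions call for checks on a few particular inputs. All of these can vary along the stream. Checking more whenever the data fluctuate is also unsafe, because the extra labels may cost more than they gain over a fixed candidate.

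We show that, up to logarithms, none of these quantities needs to be known. We assign a cost to every segment, determined by its gaps and shared predictions. On any stream fixed in advance, one controller pays at most a polylogarithmic multiple of the sum of these costs, for all segmentations simultaneously (Theorem 1). For long stationary segments with small gaps and interior class probabilities, this sum is locally unavoidable (Theorem 3).

With free observations, Pasteris et al. (2024) attain the worst-case rate for every segmentation. In bandits, M. Zhang (2026) adapts to an unknown number of switches by exploiting local improvements over a slower learner. We use ideas from both. Our bound also counts labels, chooses where to buy them, and replaces each segment's worst-case rate by its own. Appendix E discusses these and other sources.

## 2 Selection with priced labels

### 2.1 Deployment under hidden change

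There are $T$ batches and $K\ge2$ candidates. Batch $t$ has finitely many *strata*, with positive shares $w_{ts}$ summing to one. Candidate $a$ predicts class $h_{ts}(a)$ throughout stratum $s$. The stratum has hidden class probabilities $\theta_{ts}$, so the candidate's accuracy is
$$A_t(a)=\sum_s w_{ts}\,\theta_{ts}(h_{ts}(a)).$$
For a distribution $\pi$ on candidates, $A_t(\pi)$ is the corresponding average.

The controller sees the current shares and predictions. It may query current strata repeatedly. Each query returns an independent label from $\theta_{ts}$ and costs $c\in(0,1]$. The controller then deploys a candidate $a_t$ and receives no other feedback. Let $\tau$ count all its queries.

Within a batch, this is the sampling model of Zhang et al. (2026). Across batches we assume no relation. The shares, predictions and class probabilities may be arbitrary, but they are fixed before the controller runs. A finite batch with fixed labels is the case of one stratum per input.

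### 2.2 One number prices each segment

Let $\nu_{ts}(\pi)$ be the probability that two independent draws from $\pi$ predict different classes in stratum $s$. Put
$$\rho_t(\pi)=\sum_s w_{ts}\sqrt{\nu_{ts}(\pi)}.$$
Shared predictions contribute nothing to this sum. For an interval $I$ of batches and a candidate $u$, define
$$\Omega_{I,u}(x)=\max\Big\{\sum_{t\in I}\rho_t(\pi_t):\ \sum_{t\in I}\big(A_t(u)-A_t(\pi_t)\big)\le x\Big\}.$$
This is the largest total disagreement among randomized choices that stay within $x$ of $u$. The *segment cost* is
$$\varphi(I,u)=\inf\{x\ge c:\ c\,\Omega_{I,u}(x)^2\le x^3\}.$$
Informally, resolving an accumulated advantage $x$ takes about $\Omega(x)^2/x^2$ labels. The segment cost is the point where their price equals $x$.

### 2.3 One controller pays each segment's own cost

**Theorem 1 (All segmentations, each at its own cost).** There are an absolute constant $C$ and a randomized controller, given $T$ and $c$, with the following property. For every stream fixed in advance, every partition of the batches into intervals $I_1,\dots,I_k$, and all candidates $u_1,\dots,u_k$,
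$$\mathbb E\Big[\sum_{i=1}^k\sum_{t\in I_i}\big(A_t(u_i)-A_t(a_t)\big)+c\tau\Big]\le C\log^{14}\!\Big(\frac{KT}{c}\Big)\sum_{i=1}^k\varphi(I_i,u_i).\tag{1}$$

The factor does not depend on the number of strata or classes. The running time is polynomial in $T$, $K$, $1/c$ and the number of strata. If each $u_i$ is best in every batch of $I_i$, then (1) bounds the lost accuracy and the label spending separately.

The controller has three parts. First, a learner sets its query rate from the disagreement among its own weighted candidates. It becomes cheap when a winner is clear, without estimating any gap. Second, copies of this learner inspect random blocks under label budgets. Each apparent improvement funds further inspections nearby, and we show that these inspections find nearly all the available improvement. Third, a final copy deploys what was found. The construction is repeated at every scale of segment cost. Appendices A–C give the controller and the proof.

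## 3 The evidence needed to keep a choice current

### 3.1 Accuracy gaps and shared predictions

Fix $u$. For a rival $a$ and an allocation $q$ of query fractions, let
$$\Delta_{ta}=A_t(u)-A_t(a),\qquad V_{ta}(q)=\sum_{s:\,h_{ts}(a)\ne h_{ts}(u)}\frac{w_{ts}^2}{q_s}.$$
This $V_{ta}$ bounds the paired variance of Zhang et al. (2026). Their variance is at least $2b_0V_{ta}$ when every predicted class has probability at least $b_0$. Define
$$\sigma_t^2=\inf_q\max_a V_{ta}(q),\qquad H_t=\inf_q\max_a\frac{V_{ta}(q)}{\Delta_{ta}}.$$
We use $H_t$ only when $u$ is best in batch $t$. Exact copies of $u$ contribute zero to it, and any other tie makes it infinite.

**Proposition 2 (Segment costs).** Write $\varphi=\varphi(I,u)$ and $n=|I|$.

1. Always $\varphi\le c^{1/3}n^{2/3}$, and $\varphi\le c+(2c)^{1/3}\big(\sum_{t\in I}\sigma_t\big)^{2/3}$.
2. Suppose $u$ is best in every batch of $I$. For every subset $B\subseteq I$,
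$$\varphi\le c+\Big(8c\sum_{t\in I\setminus B}H_t\Big)^{1/2}+2c^{1/3}\Big(\sum_{t\in B}\sigma_t\Big)^{2/3}.$$
3. Suppose the batches of $I$ are identical, with $H_t=H$, and every rival has gap at least $2\varphi/n$. Then $\varphi\ge\sqrt{cnH}$.

Identifying a winner once is governed by $V/\Delta^2$. Keeping the winner current is governed by $V/\Delta$, because a hidden reversal between close rivals also does less harm.

Two examples show the gain over worst-case rates. In the first, take $c=1$, and let $k$ stable segments of length $n$ and bounded $H$ alternate with arbitrary segments of length $n^{3/4}$. The total cost is $O(k\sqrt n)$. A bound from segment lengths alone gives $kn^{2/3}$, and the smallest gap in the stream may be zero.

In the second, two candidates cross gradually, with gap $j/n$ in the $j$th batch after the crossing. Those $n$ batches cost $O(\sqrt{cn\log n})$. This is within a logarithm of the cost of a stable segment with a constant gap.

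### 3.2 The sum is locally unavoidable

On one known stream, a controller could deploy the right candidates for free. The meaningful comparison therefore includes nearby streams of similar cost. Call a segment *stationary* if its shares, predictions and class probabilities are constant.

**Theorem 3 (Local lower bound).** Let a reference stream consist of stationary segments $I_1,\dots,I_k$, with best candidates $u_i$ and costs $\varphi_i=\varphi(I_i,u_i)$. On each segment, assume that every predicted class has probability at least $b_0>0$, that $\varphi_i>1$, and that
$$\Delta_a+\varphi_i/|I_i|\le \tfrac12 b_0\min_s w_s\quad\text{for every }a.$$
For every controller, even one that knows the reference stream, we can change the class probabilities on at most one window per segment so that both of the following hold.

1. The controller's expected lost accuracy against each batch's best candidate, plus $c\,\mathbb E\tau$, is at least $2^{-11}b_0\sum_i\varphi_i$.
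2. The new stream has at most $3k$ stationary segments. With their best candidates, their costs sum to at most $4\sum_i\varphi_i$.

The conditions on $\varphi_i$ hold for all sufficiently long segments when the gaps are small and the candidates are not all identical. Different segments may have different gaps, lengths and predictions. Ties are allowed, so the theorem covers both rates in Proposition 2.

### 3.3 Checks must be unpredictable

**Proposition 4.** Take $K=2$, $c=1$ and $T$ sufficiently large. No deterministic controller satisfies (1) on all fixed streams. If class probabilities may depend on earlier queries, no controller satisfies (1), even with its right side averaged over the resulting streams.

The first statement covers PORTAL's deterministic query rule. It also covers any deterministic schedule of checks and follow-up queries added to that rule.

## 4 Conclusion

On streams fixed in advance, one controller pays for each segment according to its own length, gaps and shared predictions, up to logarithms. The result concerns rates. Its constants and logarithmic exponent are large, and we report no experiments. The lower bound requires the conditions of Theorem 3, and we do not claim that $\varphi$ is tight outside them. Candidates trained on independent data are covered by conditioning. Candidates trained on the controller's own labels are not.

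## Appendix A. Notation and reduction to unit price

Appendix B analyzes the basic learner. Appendix C builds the controller and proves Theorem 1. Appendix D proves the results of Section 3.

**Lemma A.1.** The function $\Omega_{I,u}(x)$ is nondecreasing in $x$ and in $I$, and $\Omega_{I,u}(x)/\sqrt x$ is nonincreasing. If $c\,\Omega(\phi)^2\le\phi^3$ for some $\phi>0$, then
$$c\,\Omega(x)^2\le\phi^2\max\{x,\phi\}\qquad(x>0).\tag{2}$$

*Proof.* We have $\nu_{ts}(\pi)=1-\sum_yP_y^2$, where $P_y$ is the mass predicting class $y$. So $\nu_{ts}$ and $\rho_t$ are concave, and they vanish at the point mass $e_u$. Extending a sequence by $e_u$ gives monotonicity in $I$. Replacing each $\pi_t$ by $\varepsilon\pi_t+(1-\varepsilon)e_u$ multiplies the accuracy deficit by $\varepsilon$ and retains at least a fraction $\sqrt\varepsilon$ of $\rho_t$. Hence $\Omega(\varepsilon x)\ge\sqrt\varepsilon\,\Omega(x)$, and (2) follows. ∎

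In particular, $\Omega$ is continuous on $(0,\infty)$, and $c\,\Omega(x)^2\le x^3$ for every $x\ge\varphi$.

**Rounds.** Replace each batch by $n_0=\lceil1/c\rceil$ rounds with shares $w_{ts}/(cn_0)$. Give the remaining share to a blank stratum where all candidates agree. Append blank rounds to the last segment until the number $N$ of rounds is a power of two and at least 4. Then $N\le4T/c$.

The controller outputs a candidate in every round. In each batch it deploys the output of a uniformly chosen round. The left side of (1) is then $c$ times the same quantity for rounds with label price 1. By concavity, a segment's function $\Omega(x)$ becomes $\Omega(cx)/c$, so its cost becomes $\varphi/c$. Through Appendix C, $t$ indexes rounds and the price is 1.

Set $L=\lceil C_0\log(KN)\rceil$, with $C_0$ an absolute constant so large that
$$\log_2N+1\le L,\quad \ln((K+1)N)+2\le L,\quad 6\sqrt L+18\le L/8,\quad 3N^2L(2/3)^L\le1.$$

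**Leaves.** A *node* is a dyadic interval of $[N]$. Split each segment into at most $2L$ nodes, called *leaves*. A leaf $I$ inherits its segment's candidate $u_I$. The *skeleton* consists of the nodes that contain a leaf. Leaves are used only in the analysis.

Let $\kappa(I)$ be the least power of two $\kappa\ge4$ with $\Omega_{I,u_I}(\kappa)^2\le\kappa^3$. Since $\Omega\le|I|$, we have $\kappa(I)\le\max\{4,|I|\}$. Let $\Phi(W)$ be the sum of $\kappa(I)$ over the leaves meeting a node $W$, and let $\Phi=\Phi([N])$. By Lemma A.1,
$$\Phi\le\min\Big\{4N,\ \frac{8L}{c}\sum_i\varphi(I_i,u_i)\Big\}.\tag{3}$$
It therefore suffices to bound the expected lost accuracy plus labels by $O(L^{13}\Phi)$.

## Appendix B. A learner that sets its own query rate

The learner has a scale $\kappa\ge4$. Put $\eta=1/\kappa$ and $b=L\kappa$. Its experts are the $K$ candidates and an expert $0$, which follows a *baseline* candidate supplied at the start of each round. Its weights $\omega_0,\dots,\omega_K$ start uniform.

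The learner may be active or inactive. Its activity and baseline are decided before its own draws in that round. When inactive, it does nothing. When active, it recommends the distribution $\pi_t$ on candidates induced by $\omega$, and then takes these steps.

1. Draw a stratum $s$ with probability $w_{ts}$. Let $h_i$ be expert $i$'s prediction and $P_y$ the weight predicting $y$. Put $d_i=1-P_{h_i}$ and $\nu=\sum_i\omega_id_i=\nu_{ts}(\pi_t)$.
2. Query its label $Y$ with probability $r=\sqrt{\eta\nu}+\eta d_0\le1$. Let $Q$ indicate a query, and put $x_i=\mathbf 1\{h_i=Y\}-P_Y$.
3. Set $\hat x_t(i)=Qx_i/r$ if $\eta d_i\le r$, with $0/0=0$. Otherwise set $\hat x_t(i)=d_i$.
4. With $Z=\sum_i\omega_ie^{\eta\hat x_t(i)}$, update
$$\omega_i\leftarrow\Big(1-\frac1N\Big)\frac{\omega_ie^{\eta\hat x_t(i)}}{Z}+\frac1{N(K+1)}.$$

The round's *charge* is $\chi_t=Q+r\le2$. Charges and estimates are zero in inactive rounds. For a set $J$ of rounds, write $\chi(J)=\sum_{t\in J}\chi_t$. The estimated gain over the baseline is $\hat G(J)=-\sum_{t\in J}\hat x_t(0)$.

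**Lemma B.1.** In an active round, $|\hat x_t(i)|\le\kappa$. The conditional mean of $\hat x_t(i)$ is at least $A_t(i)-A_t(\pi_t)$, with equality for $i=0$. On every sample path, for every interval $J$ and expert $i$,
$$\sum_{t\in J}\hat x_t(i)\le b+2\chi(J).\tag{4}$$

*Proof.* We have $|x_i|\le d_i$ and $\mathbb Ex_i=A_t(i)-A_t(\pi_t)$. The first case of step 3 is unbiased, and the second overestimates $x_i$. Expert 0 always falls in the first case. This proves the first two claims.

Next we show that $Z\le1+2\eta\chi_t$. Suppose $\nu\ge\eta$. Then every expert falls in the first case. Also $\sum_i\omega_ix_i=0$ and $\sum_i\omega_ix_i^2=P_Y(1-P_Y)\le\nu$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$Z\le1+\eta^2Q\nu/r^2\le1+\eta Q.$$
Suppose $0<\nu<\eta$. Then $\nu\le r$ and $|\hat x_t(i)|\le d_i(1+Q/r)$. Since $e^z\le1+2|z|$ for $|z|\le1$,
$$Z\le1+2\eta\nu(1+Q/r)\le1+2\eta\chi_t.$$
If $\nu=0$, all estimates vanish and $Z=1$.

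Expert $i$ enters $J$ with weight at least $1/(N(K+1))$ and leaves with weight at most 1. Since $(1-1/N)^N\ge e^{-2}$,
$$\eta\sum_{t\in J}\hat x_t(i)\le\ln(N(K+1))+2+2\eta\chi(J).\qquad∎$$

The next lemma connects spending to segment cost. It holds from any state of the learner, so it may be applied conditionally on an earlier history.

**Lemma B.2.** Let $J$ be an interval inside a leaf $I$, and put $\phi=\kappa(I)$. Suppose the learner is active in each round of $J$ with probability at most $1/m$, where $m\ge1$. Then
$$\mathbb E\chi(J)\le6\sqrt L\,\phi+\frac{18\phi^2}{\kappa m}.$$

*Proof.* Write $u=u_I$, $y=\mathbb E\chi(J)$ and $z=\eta\phi^2/m$. Let $\alpha_t$ indicate activity.

Let $D_t$ be the largest share on which a single candidate disagrees with $u$ in round $t$, and let $D=\sum_{t\in J}D_t$. We claim $D\le\phi^2$. Otherwise put $\varepsilon=\phi/D\le1/4$, and in each round move mass $\varepsilon$ from $u$ to a maximizing candidate. The total deficit is at most $\phi$. The total $\rho$ is at least $\sqrt\varepsilon D>\phi^{3/2}$, which contradicts the definition of $\phi$.

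Averaged over the stratum, $d_0\le2D_t$. Therefore
$$y\le2\sqrt\eta\ \mathbb E\sum_{t\in J}\alpha_t\rho_t(\pi_t)+4z.$$
Define the distribution $\pi'_t=m\,\mathbb E[\alpha_t\pi_t]+(1-m\,\mathbb E\alpha_t)e_u$. By Lemma B.1, the total deficit of these distributions on $J$ is at most $m(b+2y)$. By concavity, $\rho_t(\pi_t')\ge m\,\mathbb E[\alpha_t\rho_t(\pi_t)]$. So (2) gives
$$\mathbb E\sum_{t\in J}\alpha_t\rho_t(\pi_t)\le\phi\sqrt{(\phi+b+2y)/m}.$$
Using $zb\le L\phi^2$,
$$y\le2\sqrt{z\phi}+2\sqrt L\phi+2\sqrt{2zy}+4z\le(1+2\sqrt L)\phi+9z+y/2.\qquad∎$$

## Appendix C. Checks that pay for themselves

### C.1 The controller

The controller has one *level* for each scale $\kappa=N,N/2,\dots,4$, in that order. A level receives a candidate $\beta_t$ from the preceding level and outputs a candidate. The first level receives candidate 1, and the last level supplies the controller's output. Every learner uses its own coins and buys its own labels.

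Fix a level, and put $M=L^4$ and $g=20L^7b$.

**Scouts.** There are $L$ *scouts* for each triple $(n,m,\ell)$ of powers of two with $\ell\le n\le N$ and $m\le N$. This makes at most $M$ scouts. Each is a learner of scale $\kappa$ with baseline $\beta_t$. Its weights are never reset.

A node $W$ may be *launched at $m$*. Each scout $(|W|,m,\ell)$ then selects each dyadic block of length $\ell$ in $W$ independently with probability $1/m$. It is active on its selected blocks as long as its charge in $W$ is at most $mb$. Scouts are otherwise inactive. A scout's charge in $W$ is thus at most $2mb$.

**Flags.** A scout *flags* a selected block at the first round where its $\hat G$, counted from the start of the block, reaches $g$. Let $f(W)$ count all scouts' flags on blocks contained in $W$.

**Launches.** The root is launched at every $m$. At its start, a right child is launched at every $m\le f(W')$, where $W'$ is its left sibling. Left children are not launched.

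**Output.** In each round, draw an index uniformly from $[M]$. If it names an active scout, draw $\beta'_t$ from that scout's recommendation. Otherwise set $\beta'_t=\beta_t$.

One more learner of scale $\kappa$, the *follower*, has baseline $\beta'_t$. It is active when a flag was raised in an earlier round and its charge since the latest such flag is at most $b$. When the follower is active, the level outputs a draw from its recommendation. Otherwise the level outputs $\beta'_t$.

### C.2 A scout detects improvements

The sequence $\beta$ is independent of this level's randomness, because the stream is fixed. Condition on it. Call a leaf *settled*, *current* or *pending* according as $\kappa(I)$ is greater than, equal to or less than $\kappa$. For a set $J$ of rounds in a current leaf $I$, put
$$X(J)=\sum_{t\in J}\big(A_t(u_I)-A_t(\beta_t)\big).$$
An *atom* is a minimal node $J$ inside a current leaf with $X(J)\ge16g$. Atoms are disjoint and nonrandom, and each has $X(J)<32g$.

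**Lemma C.1.** Suppose $W$ is launched at $m$, where $m\kappa\ge\Phi(W)$. Fix $m$ atoms in $W$ of a common length $\ell$. Given the history before $W$, the probability that none of them is flagged is at most $(2/3)^L$.

*Proof.* Consider one scout $(|W|,m,\ell)$ with its budget removed. Summing Lemma B.2 over the leaves gives
$$\mathbb E\chi(W)\le6\sqrt L\,\Phi(W)+\frac{18\Phi(W)^2}{\kappa m}.\tag{5}$$
This is at most $mb/8$. So the budget matters with probability at most $1/8$.

The scout selects one of the given atoms with probability at least $1-1/e$. Let $J$ be the first such atom, let $u$ be its leaf's candidate, and condition on the history through its selection. Lemma B.2 with $m=1$ gives $\Pr(\chi(J)>b)\le1/8$.

Choose $t_0\in J$ just after the prefix of $J$ with the smallest $X$, allowing the empty prefix. Then $X([t_0,t])\ge0$ for all $t\ge t_0$ in $J$, and this sum is at least $16g$ at the end of $J$.

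Let $\zeta$ be the first round of $J$ at which the scout flags $J$ or its charge in $J$ exceeds $b$, with $\zeta=\infty$ if there is none. Apply (4) to $u$ on $[t_0,t]$, and to expert 0 on the part of $J$ before $t_0$. For $t\in J$ with $t_0\le t\le\zeta$, this gives
$$S_t:=\sum_{j=t_0}^t\big(\hat x_j(u)-\hat x_j(0)\big)\le(g+\kappa)+2b+2(b+2)\le2g.$$
By Lemma B.1, the process $2g-S_t+X([t_0,t])$, stopped at $\zeta$, is a nonnegative supermartingale starting from $2g$. If $\zeta=\infty$, it ends at $16g$ or more. Hence $\Pr(\zeta=\infty)\le1/8$, and $J$ is flagged with probability at least $3/4$.

The scout with its budget therefore succeeds with probability at least $\frac34(1-1/e)-\frac18>\frac13$. The $L$ copies are conditionally independent during $W$. ∎

### C.3 One detection leads to most of the others

**Lemma C.2.** The expected number of unflagged atoms is at most $13L^3\Phi/\kappa$.

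*Proof.* We may assume that a current leaf exists, so $\Phi\ge\kappa$. For a skeleton node $W$ containing a current leaf, let $m(W)$ be the least power of two that is at least $\Phi(W)/\kappa$. By (3), $m(W)\le N$. Nodes of equal length are disjoint, so
$$\sum_Wm(W)\le2L\Phi/\kappa.\tag{6}$$

*Pruning.* While some skeleton node $W$ holds a positive number of atoms below $4L^2m(W)$, discard those atoms. Each node is emptied at most once, so at most $8L^3\Phi/\kappa$ atoms are discarded. Until the final count, we consider only the retained atoms.

Let $n(W)$ count the atoms in $W$. Let $E(W)$ be the sum of $m(W')$ over the nonempty skeleton nodes $W'\subseteq W$. Each atom lies in at most $L$ nodes, so
$$E(W)\le n(W)/(4L).\tag{7}$$

*Good atoms.* Consider each skeleton node $W'\subsetneq W$ that is a left child with a nonempty sibling $W''$. An atom $J\subseteq W$ is *$W$-good* if, for every such $W'$ containing $J$, at least $2m(W'')$ atoms of $W'$ lie at or after $J$. At most $2E(W)$ atoms of $W$ fail this condition.

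*A likely event.* Consider the following two statements.

- (a) If a right child strictly inside a current leaf is launched at 1, all its atoms are flagged.
- (b) If a nonempty skeleton node $W$ is launched at $m(W)$ and has at least $Lm(W)$ atoms that are $W$-good, then one of the first $Lm(W)$ of them is flagged.

Among any $Lm(W)$ atoms, $m(W)$ have a common length. So Lemma C.1 applies to each instance of (a) and (b). There are at most $NL+2N$ instances and at most $N$ atoms. Their failure thus adds at most $3N^2L(2/3)^L\le1$ to the expectation. Assume that both statements hold.

*Claim.* If a nonempty skeleton node $W$ is launched at $m(W)$, at most $L\,E(W)$ of its $W$-good atoms are unflagged.

The claim implies that at most $(L+2)E(W)$ atoms of $W$ are unflagged. By (7), at least half of the atoms of $W$ are then flagged.

We prove the claim by induction on $|W|$. It is immediate if there are fewer than $Lm(W)$ good atoms. Otherwise (b) supplies a flagged good atom $J$, preceded by fewer than $Lm(W)$ good atoms. Let $W_0$ be its leaf. Every later atom of $W_0$ lies in a right child whose left sibling contains $J$. That child is launched at 1, so the atom is flagged by (a).

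Now follow the ancestors $W_0\subset W_1\subset\dots\subset W$. We maintain that at least half of the atoms of $W_j$ at or after $J$ are flagged. This holds for $W_0$. Passing to $W_{j+1}$ adds such atoms only if $W_j$ is a left child with a nonempty sibling $W''$. In that case, goodness of $J$ gives $f(W_j)\ge m(W'')$, so $W''$ is launched at $m(W'')$. By induction at least half of its atoms are flagged, which maintains the property.

A $W$-good atom in $W''$ is also $W''$-good. The number of unflagged $W$-good atoms is therefore at most $Lm(W)+\sum_{W''}L\,E(W'')\le L\,E(W)$. This proves the claim.

The root is launched at every $m$. By the claim and (6), at most $(L+2)2L\Phi/\kappa\le4L^3\Phi/\kappa$ retained atoms are unflagged. Adding the discarded atoms and the failure term completes the proof. ∎

### C.4 The gains cover the charges

For a leaf $I$, let $G(I)$ be the total accuracy of the level's output on $I$ minus that of $\beta$. Let $\bar\chi(I)$ be the charge of all the level's learners on $I$, and let $\bar\chi$ be their total charge.

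**Lemma C.3.**
$$\mathbb E\Big[\sum_{I\text{ settled or current}}G(I)-\bar\chi\Big]\ge\sum_{I\text{ current}}X(I)-O(L^{12}\Phi).$$

*Proof.* Let $F=\sum_{I\text{ settled}}f(I)$.

*Charges.* Every charge belongs to at least one of four groups.

1. On a current or pending leaf $I$, Lemma B.2 bounds each learner's expected charge by $L\kappa(I)$. The total is $O(L^5\Phi)$.
2. A scout launched on a skeleton node $W$ obeys both its cap $2mb$ and (5), which holds for every $m$. The smaller of the two bounds is at most $12\sqrt L\,\Phi(W)$. One scout's nodes are disjoint, so the total is $O(L^5\Phi)$.
3. Consider launches on nodes strictly inside settled leaves. A node with left sibling $W'$ has $L^2$ scouts or fewer for each power of two $m\le f(W')$. It thus incurs charge at most $4L^2b\,f(W')$. Each flag counts for at most $L$ nodes $W'$, so the total is at most $4L^3bF$.
4. During a settled leaf $I$, at most $f(I)+M$ flags are raised, since each scout has at most one block strictly containing $I$. The follower's charge there is at most $2b(1+M+f(I))$.

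There are at most $\Phi/\kappa$ settled or current leaves. Hence
$$\mathbb E\bar\chi\le6L^3b\,\mathbb EF+O(L^5\Phi).\tag{8}$$

*Settled leaves.* Suppose a scout flags $j$ blocks inside $I$. Each stretch from the start of such a block to its flag has $\hat G\ge g$. The rest of $I$ consists of at most $j+1$ intervals, and (4) applies to each. So this scout has
$$\hat G(I)\ge j(g-b)-b-2\chi(I).$$
The estimate $\hat G$ is unbiased, and each active scout determines $\beta'_t$ with probability $1/M$. By (4), the follower loses at most $b$ plus twice its charge against $\beta'$, in expectation. Thus
$$\mathbb EG(I)\ge\frac{g-b}{M}\,\mathbb Ef(I)-2b-2\,\mathbb E\bar\chi(I).\tag{9}$$

*Current leaves.* A *pause* is a maximal interval of $I$ on which the follower is inactive. Between two pauses it incurs charge greater than $b$. Its expected charge on $I$ is at most $b$, so the expected number of pauses is at most 2.

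A pause $P$ is a disjoint union of at most $2L$ nodes. A node containing no atom has $X<16g$. A node containing $j\ge1$ atoms splits into those atoms and at most $jL$ nodes containing no atom, so it has $X\le48gLj$. Flags during $P$ can occur only in its last round, so at most one atom inside $P$ is flagged. If $U(P)$ counts the unflagged atoms inside $P$, then
$$X(P)\le80gL\,(1+U(P)).$$

On its active rounds, the follower loses at most $b$ plus twice its charge against $u_I$, in expectation. On pauses, the output is $\beta'_t$. Whether a round belongs to a pause is known before the round, so the scouts' estimates remain unbiased when summed over pauses. Applying (4) to each scout on each pause gives
$$\mathbb EG(I)\ge X(I)-80gL\,(2+\mathbb EU(I))-3b-2\,\mathbb E\bar\chi(I).\tag{10}$$

Sum (9) and (10), subtract $\mathbb E\bar\chi$, and use (8). The coefficient of $\mathbb EF$ is $(g-b)/M-18L^3b>0$, so that term can be dropped. Since $g=20L^8\kappa$, Lemma C.2 bounds the remaining losses by $O(L^{12}\Phi)$. ∎

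### C.5 Proof of Theorem 1

Let $R_\kappa$ be the expected accuracy deficit of level $\kappa$'s output against the candidates $u_I$, summed over the leaves with $\kappa(I)\ge\kappa$. Set $R_{2N}=0$. Let $\tau_\kappa\le\bar\chi$ count the level's labels. Averaging Lemma C.3 over $\beta$ gives
$$R_\kappa+\mathbb E\tau_\kappa\le R_{2\kappa}+O(L^{12}\Phi).$$
There are at most $L$ levels, and $R_4$ includes every leaf. Hence $R_4+\mathbb E\tau=O(L^{13}\Phi)$. Multiplying by $c$ and using (3) proves (1). Each round runs $O(L^5)$ learners, which gives the stated running time. ∎

## Appendix D. Segment costs and lower bounds

We return to batches and price $c$. Two draws from $\pi$ can disagree only if one of them disagrees with $u$. For every positive allocation $q$, Cauchy–Schwarz therefore gives
$$\rho_t(\pi)^2\le\sum_s\frac{w_{ts}^2\nu_{ts}(\pi)}{q_s}\le2\sum_a\pi_aV_{ta}(q).\tag{11}$$

### D.1 Proof of Proposition 2

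Part 1 follows from $\rho_t\le1$ and $\rho_t\le\sqrt2\,\sigma_t$.

In part 2 every deficit is nonnegative, and we may assume $H_t<\infty$ outside $B$. There (11) gives $\rho_t(\pi)^2\le2H_t\,(A_t(u)-A_t(\pi))$. By Cauchy–Schwarz over the batches,
$$\Omega(x)^2\le4x\sum_{t\in I\setminus B}H_t+4\Big(\sum_{t\in B}\sigma_t\Big)^2.$$
When $x$ is the stated bound, each term is at most $x^3/(2c)$.

For part 3, the minimax theorem gives a distribution $\lambda$ on the rivals with
$$H=\inf_q\sum_a\frac{\lambda_aV_a(q)}{\Delta_a}=\Big(\sum_sw_s\sqrt{z_s}\Big)^2,\qquad z_s=\sum_{a:\,h_s(a)\ne h_s(u)}\frac{\lambda_a}{\Delta_a}.$$
Put $\varepsilon=\varphi/n$. Give rival $a$ mass $\varepsilon\lambda_a/\Delta_a$, and give the remaining mass, which is at least $1/2$, to $u$. The deficit per batch is $\varepsilon$, and $\nu_s\ge2\varepsilon z_s(1-\varepsilon z_s)\ge\varepsilon z_s$. Hence $\varphi^3\ge c\,\Omega(\varphi)^2\ge cn^2\varepsilon H=cn\varphi H$. ∎

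### D.2 Proof of Theorem 3

We choose the segments' laws in order. Later choices do not affect earlier costs. Fix the earlier segments and drop the index $i$. Put $n=|I|$, $\varepsilon=\varphi/n$ and $\xi=2^{-11}b_0$.

Let $N_s$ be the expected number of queries to stratum $s$ during $I$ under the reference law. If $c\sum_sN_s\ge\xi\varphi$, leave the segment unchanged. Otherwise increase the $N_s$ until they are positive and sum to $\xi\varphi/c$. Let $S_a$ be the set of strata where $a$ disagrees with $u$, and put $v_a=\sum_{s\in S_a}w_s^2/N_s$.

*A poorly checked rival.* Since $\varphi>c$, continuity gives $c\,\Omega(\varphi)^2=\varphi^3$. Averaging a maximizing sequence gives $\pi$ with $\sum_a\pi_a\Delta_a\le\varepsilon$ and $\rho(\pi)^2\ge\varphi\varepsilon^2/c$. By (11), $\sum_a\pi_av_a\ge\varepsilon^2/(2\xi)$. Also $\sum_a\pi_a(\Delta_a+\varepsilon)\le2\varepsilon$. So some rival $a$ satisfies
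$$v_a\ge\frac{\varepsilon\gamma}{4\xi},\qquad\gamma=\Delta_a+\varepsilon.$$

For $s\in S_a$, set $\delta_s=\gamma w_s/(N_sv_a)$. Then $\sum_sw_s\delta_s=\gamma$, so $\delta_s\le\gamma/w_s\le b_0/2$. Moreover,
$$\sum_sN_s\delta_s^2=\gamma^2/v_a\le4\xi\gamma/\varepsilon.$$
Let $\theta^\pm_s$ move probability $\pm\delta_s$ from class $h_s(u)$ to class $h_s(a)$. The chi-square bound gives $\mathrm{KL}(\theta_s\Vert\theta_s^\pm)\le4\delta_s^2/b_0$.

*A poorly checked window.* Let $\ell=\lceil\varphi/\gamma\rceil$. Then $\ell\le n$ and $\varphi\le\gamma\ell\le2\varphi$. The segment contains at least $n/(2\ell)$ disjoint windows of length $\ell$. In one of them, the expected query counts $N'_s$ satisfy
$$\sum_sN'_s\delta_s^2\le\frac{2\ell}{n}\cdot\frac{4\xi\gamma}{\varepsilon}\le16\xi.$$
Use $\theta^+$ or $\theta^-$ on this window only, and consider transcripts through its end. By the chain rule, the divergence from the reference transcript to either alternative is at most $64\xi/b_0=1/32$. By Pinsker's inequality, each total variation distance is at most $1/8$.

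*The loss.* Under $\theta^\pm$, a candidate $e$ has advantage $-\Delta_e\pm y(e)$ over $u$, where
$$y(e)=\sum_{s\in S_a}w_s\delta_s\big(\mathbf 1\{h_s(e)\ne h_s(u)\}+\mathbf 1\{h_s(e)=h_s(a)\}\big)\in[0,2\gamma]$$
and $y(a)=2\gamma$. Let $Y$ be the minimum of $\gamma\ell$ and the sum of $y(a_t)$ over the window. The lost accuracy is at least $\gamma\ell-Y$ under $\theta^+$ and at least $Y$ under $\theta^-$. The two expectations sum to at least $\frac34\gamma\ell$. So one sign gives expected loss at least $3\varphi/8\ge\xi\varphi$. Summing over the segments proves part 1.

The pieces before and after the window each cost at most $\varphi$, by Lemma A.1. On the window, consider a sequence with deficit at most $2\varphi$ against the new best candidate. Under the reference law, its deficit against $u$ is at most $2\varphi+2\gamma\ell\le6\varphi$. By (2), $c\,\Omega(6\varphi)^2\le6\varphi^3\le(2\varphi)^3$. So the window costs at most $2\varphi$, which proves part 2. ∎

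### D.3 Proof of Proposition 4

Use one stratum and two candidates that predict 0 and 1. All labels in batch $t$ equal a bit $z_t$. In the first process, the bits are independent and fair. In the second, $z_1$ is fair, and the bit is redrawn only after a batch in which the controller queries.

In both processes the current bit is fair given the controller's past. The two transcripts therefore have the same law, and the expected total accuracy is at most $(T+\mathbb E\tau)/2$.

Suppose (1) holds. Average it over the first process, with one segment and a fixed candidate. Proposition 2 gives $\mathbb E\tau=\tilde O(T^{2/3})$.

The second process has at most $\tau+1$ constant runs, each with $H_t=1$. The expected sum of their costs is $O\big(\sqrt{T(\mathbb E\tau+1)}\big)=\tilde O(T^{5/6})$. Against the correct candidate on each run, the left side of (1) is at least $T/2$. This is a contradiction for large $T$.

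For a deterministic controller, fixing the sequence of fresh bits turns the second process into a stream fixed in advance. Averaging (1) over these streams gives the same contradiction. ∎

## Appendix E. Related work

### E.1 Buying labels to compare predictors

Cesa-Bianchi, Lugosi and Stoltz (2005) obtain regret of order $T\sqrt{\log K/m}$ with $m$ labels. At price $c$, this gives the worst-case rate $c^{1/3}T^{2/3}$ against one fixed candidate, up to the dependence on $K$. Karimi et al. (2021) and Castro, Hellström and van Erven (2023) query according to disagreement under exponential weights, also against one fixed candidate.

Our learner combines that principle with the fixed-share update of Herbster and Warmuth (1998). Its square-root query rate is a form of Neyman allocation, which Zhang et al. (2026) use for a single comparison. Bounding variance by regret follows Gaillard, Stoltz and van Erven (2014). The definition of $\varphi$ is modeled on localized complexities (Bartlett, Bousquet and Mendelson, 2005).

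### E.2 Adapting to unknown changes

Auer, Gajane and Ortner (2019) and Suk and Kpotufe (2022) use random checks at many scales in changing stochastic bandits. Pasteris et al. (2024) stack learners over a dyadic tree and obtain regret $O(\sum_i\sqrt{|I_i|})$ with free observations.

Letting gains over a slower learner justify faster adaptation is central to the bandit algorithm of M. Zhang (2026). Asi et al. (2026) likewise treat an advantage over a baseline as a budget. To our knowledge, the new ingredients here are inspections that are limited by their own label spending and the propagation argument of Lemma C.2. Together they let the cost of searching follow each segment's unknown difficulty.

Hiding a change in a rarely sampled window is the method of Garivier and Moulines (2011). Marinov and Zimmert (2021) and Qian and Wei (2026) prove bandit impossibility results against reacting adversaries. Proposition 4 is a simple counterpart for priced labels.
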